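# Spurious Local Minima of the t-Schatten-p Norm under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the landscape of t-Schatten-$p$ minimization, for fixed $0<p<1$, when a low-rank $n\times n\times n_3$ tensor is observed through $m$ Gaussian measurements. Matrices are the case $n_3=1$. We assume that the target has bounded condition number, that $n_3\le e^n$, and that the tubal-rank is a small enough fraction of $n$, depending on the oversampling ratio $\rho$. For large $\rho$ the target is the unique global minimizer. We prove that there are nevertheless at least $2^{(1/2-\delta)m}$ spurious local minima with high probability, for any fixed $\delta>0$. This many occur at any prescribed relative distance from the target between $e^{-c\rho}$ and $e^{c\rho}$. We also determine how deep they can be: up to constants, the largest barrier between a feasible point and the target is $\rho^{-p(2-p)/(2-2p)}$ times the optimal value. Exponentially many spurious local minima persist in every sufficiently wide multi-factor surrogate, including linear networks of depth at least three with small weight decay.**

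***Index Terms*—Tensor Schatten-$p$ norm, low-rank recovery, spurious local minima, energy barrier, second moment method.**

## I. Introduction

Images, videos and other multi-way data often have to be reconstructed from fewer linear measurements than they have entries. In the t-SVD framework [2], one looks for a tensor whose Fourier slices have low rank. The tensor nuclear norm (TNN) makes this a convex problem with exact recovery guarantees [3], as the nuclear norm does for matrices [4]. Kong *et al.* [1] introduce the t-Schatten-$p$ norm as a closer approximation of the rank and study

$$\min_{\mathcal X}\ \|\mathcal X\|_{S_p}^p,\quad \text{s.t. }\Psi(\mathcal X)=\Psi(\mathcal X^\star),\qquad 0<p<1, \tag{1}$$

where $\mathcal X^\star$ is the target and $\Psi$ is linear. Extending the matrix result of Xu *et al.* [5], they rewrite (1) as a multi-convex problem over several factors. They show that the target gives a critical point, and they bound the error of all critical points when $\Psi$ is injective. They leave open when an optimization procedure actually reaches the target, and they observe that the results deteriorate when $p$ is too small.

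The *global* minimizer of (1) is well understood through null space conditions [6]–[8]. A local method, however, can only be expected to find a local minimizer. For other non-convex models this gap has been closed by showing that all local minima are global. Bhojanapalli *et al.* [9] do so for factorized matrix sensing, and McRae and Zhang [10] give sharp conditions for the factorized nuclear norm. It is natural to ask whether the same holds for (1) with enough random measurements, at least near the target.

Less is known for $p<1$. Kümmerle and Sigl [11] prove local convergence of a reweighted method that smooths the objective. Deep linear networks with weight decay can have a bad minimum at zero [12] and minima of several ranks [13]. Kamber and Parhi [14] analyze the fully observed case. To our knowledge, no lower bound on the number of local minima of (1) under random measurements, and no estimate of their depth, is available even for matrices.

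For vectors, Ge *et al.* [15] show that every basic feasible solution is a local minimizer of the $\ell_p$ problem. That argument solves $m$ linear equations in $m$ unknowns, and it does not carry over. The dimensions $k(2n-k)$ of the rank varieties skip most values of $m$. The equations are also nonlinear, so they need not have real solutions.

In this paper we show that the landscape of (1) is a rough funnel. For Gaussian measurements of a well-conditioned target with small enough tubal-rank, our contributions are:

- We prove that (1) has at least $2^{(1/2-\delta)m}$ spurious local minima. For large oversampling they occur over an exponentially wide range of distances, including distances exponentially small in the oversampling ratio.
- For large oversampling, we determine the largest barrier of the landscape up to constant factors. We also give a barrier bound valid for every operator, and show that exponentially many local minima attain it up to a factor $1-\delta$.
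- We show that sufficiently wide multi-factor models inherit these local minima, whatever the number of factors and their exponents.

## II. Notations and Preliminaries

For $\mathcal X\in\mathbb R^{n\times n\times n_3}$, let $\overline{\mathbf X}^{(j)}$ be the $j$-th frontal slice of its Fourier transform along the third dimension. Let $\overline{\mathbf X}$ be the block diagonal matrix of these slices. A self-conjugate slice is real, and the other slices form conjugate pairs. Every slice-wise choice below respects this symmetry, so it defines a real tensor. The t-product $*$ multiplies corresponding Fourier slices.

The singular values $\sigma_i(\mathcal X)$ and $\operatorname{rank}(\mathcal X)$ are those of $\overline{\mathbf X}$. Thus $\operatorname{rank}(\mathcal X)$ is the $\ell_1$ norm of the multi-rank. The tubal-rank is the largest rank of a Fourier slice. The inner product and the norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are also those of $\overline{\mathbf X}$. They differ from those in [1] only by powers of $n_3$. For tensors and matrices we write

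$$F(\mathcal X)=\sum_i\sigma_i(\mathcal X)^p,\qquad\text{so that}\quad F(\mathcal X)=n_3\|\mathcal X\|_{S_p}^p .$$

We put $F^\star=F(\mathcal X^\star)$.

*Definition 1: (Gaussian operator)* $\Psi(\mathcal X)=m^{-1/2}(\langle\mathcal G_i,\mathcal X\rangle)_{i=1}^m$, where the $\mathcal G_i$ are independent standard Gaussian tensors for the above inner product. Up to scaling, their entries are i.i.d. $\mathcal N(0,1)$.

*Definition 2: (Spurious minimum and depth)* A local minimizer $\mathcal X$ of (1) is *spurious* if $F(\mathcal X)>F^\star$. The *depth* of a feasible $\mathcal X$ is

$$\operatorname{depth}(\mathcal X)=\inf_{\pi}\max_{s\in[0,1]}F(\pi(s))-F(\mathcal X),$$

where $\pi$ ranges over continuous feasible paths from $\mathcal X$ to $\mathcal X^\star$.

The supremum of the depth is the analogue of the quantity that governs cooling schedules in simulated annealing [16].

*Property 1:* [7], [8], [17] For matrices of the same size, $\sum_i|\sigma_i(\mathbf A)^p-\sigma_i(\mathbf B)^p|\le F(\mathbf A-\mathbf B)$. In particular, $F$ is subadditive.

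Hölder's inequality gives, for $\operatorname{rank}(\mathbf A)\le d$,

$$F(\mathbf A)\le d^{1-p/2}\|\mathbf A\|_F^p,\qquad F(\mathbf A)\le d^{1-p}\|\mathbf A\|_*^p,\qquad \|\mathbf A\|_*^{2-p}\le F(\mathbf A)\|\mathbf A\|_F^{2-2p}. \tag{2}$$

Applying Property 1 to such an $\mathbf A$ and to $-\mathbf S$, we get

$$F(\mathbf A+\mathbf S)\ge F(\mathbf A)+F(\mathbf S)-2d^{1-p/2}\|\mathbf S\|_F^p. \tag{3}$$

*Property 2:* Let $\mathbf G$ be an $m\times M$ standard Gaussian matrix, $\mathbf g$ a standard Gaussian vector in $\mathbb R^M$, and $s>0$.

1. [18] For a subset $S$ of the unit sphere, $\inf_{\mathbf x\in S}\|\mathbf G\mathbf x\|\ge\sqrt m-1-\mathbb E\sup_{\mathbf x\in S}\langle\mathbf g,\mathbf x\rangle-s$ with probability at least $1-e^{-s^2/2}$.
2. [19] $\mathbb E\|\mathbf G\|\le\sqrt M+\sqrt m$. If $M\ge m$, then $\sigma_m(\mathbf G)\ge\sqrt M-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$.
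3. [20] For a measurable set $E$, $\ \mathbb P(\mathbf G\in E)\,\mathbb P(\operatorname{dist}_F(\mathbf G,E)\ge s)\le e^{-s^2/4}$.

By item 2 and Gaussian concentration, a standard Gaussian tensor satisfies

$$\mathbb E\|\mathcal G\|\le2\sqrt{2n}+\sqrt{2\ln n_3}\le5\sqrt n\qquad\text{when } n_3\le e^n. \tag{4}$$

## III. Main Result

We fix $p\in(0,1)$, $\delta\in(0,1/2)$ and $\chi\ge1$. The constants $C,c>0$ depend only on these three numbers.

*Assumption 1:* The operator $\Psi$ is Gaussian and $n_3\le e^n$. The target $\mathcal X^\star\ne0$ is fixed, with tubal-rank $r$ and rank $R$. Its nonzero singular values are within a factor $\chi$ of each other. The oversampling ratio $\rho=m/(2nR)$ is at least $1$.

When $r\ll n$, the target has about $2nR$ degrees of freedom, which explains the definition of $\rho$.

### A. Local Minima at Many Scales

*Theorem 1:* Let Assumption 1 hold, let $\eta>0$, and put $\Gamma=2+\rho+\eta+1/\eta$. Suppose that $n\ge\Gamma^Cr$ and that one of the following holds:

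(i) $\eta\ge C$ and $m\ge Cn\ln\Gamma$;

(ii) $\rho\ge C\ln\Gamma$.

Then, with probability at least $1-2\exp(-m/\Gamma^C)$, problem (1) has at least $2^{(1/2-\delta)m}$ spurious local minimizers $\widehat{\mathcal X}$ with

$$(1-\delta)\eta\le\frac{\|\widehat{\mathcal X}-\mathcal X^\star\|_F}{\|\mathcal X^\star\|_F}\le(1+\delta)\eta .$$

Any two of them are at distance at least $c\eta\|\mathcal X^\star\|_F$.

Case (i) gives distant local minima at every fixed oversampling ratio, once $R$ and $n/r$ are large enough. The tubal-rank may be proportional to $n$. Case (ii) also covers small distances.

*Corollary 1:* Let Assumption 1 hold.

(a) Let $\rho\ge C$, and let $n/r$ be large enough in terms of $\rho$. Then the conclusion of Theorem 1 holds for each $\eta\in[e^{-c\rho},e^{c\rho}]$.

(b) Let $\mathcal X^\star$ be a rank-one $n\times n$ matrix and $m=\lceil n\ln n\rceil$. With probability tending to one, there are at least $2^{(1/2-\delta)m}$ spurious local minimizers within relative distance $2n^{-c}$ of $\mathcal X^\star$.

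Both parts follow from case (ii) by taking $c=1/(4C)$, where $C$ is the constant of Theorem 1. By part (b), no neighborhood of the target with constant relative radius is free of spurious minima, although convex relaxation succeeds in this setting.

### B. Depth of the Local Minima

Define

$$\gamma(p)=\frac{p(2-p)}{2(1-p)}.$$

*Theorem 2:*

(a) For every linear $\Psi$ and every feasible $\mathcal X\neq0$,

$$\operatorname{depth}(\mathcal X)\le(1-p)F^\star\left(\frac{F^\star}{F(\mathcal X)}\right)^{p/(1-p)}. \tag{5}$$

(b) Let Assumption 1 hold with $\rho\ge C$ and $n\ge\rho^Cr$. With probability at least $1-3\exp(-m/\rho^C)$, the target is the unique global minimizer of (1) and

$$c\,\rho^{-\gamma(p)}F^\star\le\sup_{\mathcal X\text{ feasible}}\operatorname{depth}(\mathcal X)\le C\rho^{-\gamma(p)}F^\star. \tag{6}$$

On the same event, at least $2^{(1/2-\delta)m}$ spurious local minimizers have depth at least $c\rho^{-\gamma(p)}F^\star$ and attain (5) up to a factor $1-\delta$.

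In this regime, additional measurements lower the barriers but do not remove the local minima. The exponent $\gamma(p)$ equals $7/24$, $3/4$ and $4/3$ at $p=1/4$, $1/2$ and $2/3$. It tends to infinity as $p\to1$ and to zero as $p\to0$. This is consistent with the loss of performance at small $p$ reported in [1], although those experiments use other measurement models.

### C. Idea of the Proof

We use tensors whose rank is slightly too small for an exact fit of the measurements. A second moment computation shows that exponentially many of them still fit with a very small residual. The residual can be removed at a small cost in $F$. Moving a larger distance inside the feasible set creates new singular values, and their $p$-th powers outweigh any first-order gain. Hence there is a local minimizer near each approximate solution.

The second moment gives only a small success probability, which we raise by concentration of measure. This device is due to Frieze [21]. Montanari and Subag [22] study approximate solutions of related random polynomial systems on the sphere. The proofs are in the Appendix.

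### D. Scope and Limitations

The count $2^{(1/2-\delta)m}$ is a lower bound, and we do not prove a matching upper bound. Apart from (5), the results concern Gaussian operators and do not cover tensor completion or robust PCA. They describe the landscape and do not assert that a given algorithm with a given initialization is trapped. A method that smooths the objective or takes long steps may cross the barriers in (6).

## IV. Application to Multi-Factor Models

Let $I\ge2$ and $p_1,\dots,p_I>0$ with $\sum_i1/p_i=1/p$. Let $d$ be the smallest inner dimension of the product $\mathcal X_1*\cdots*\mathcal X_I$, and put

$$J(\mathcal X_1,\dots,\mathcal X_I)=\sum_{i=1}^I\frac1{p_i}\|\mathcal X_i\|_{S_{p_i}}^{p_i}.$$

*Lemma 1:* [1, Theorem 1] If $\mathcal X$ has tubal-rank at most $d$, the minimum of $J$ over all factorizations of $\mathcal X$ is attained and equals $\frac1p\|\mathcal X\|_{S_p}^p$.

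The constrained and penalized models of [1] are

$$\min_{\{\mathcal X_i\}}\ J,\quad\text{s.t. }\Psi(\mathcal X_1*\cdots*\mathcal X_I)=\Psi(\mathcal X^\star), \tag{7}$$

$$\min_{\{\mathcal X_i\}}\ J+\lambda\|\Psi(\mathcal X_1*\cdots*\mathcal X_I)-\Psi(\mathcal X^\star)\|_2^2. \tag{8}$$

*Theorem 3:* Under the hypotheses of Theorem 1 and with the same probability, the following holds for all such $I$ and $p_1,\dots,p_I$ and all

$$d\ge\frac{5m}{nn_3}+r+3 .$$

Problem (7) has at least $2^{(1/2-\delta)m}$ non-global local minimizers. Their products are distinct and satisfy the distance bounds of Theorem 1. The same holds for (8) for all sufficiently large $\lambda$.

When all $p_i=2$ and $I\ge3$, problem (8) trains a deep linear network with weight decay $1/\lambda$. Theorem 3 also shows that the error bound for all critical points in [1, Theorem 4] cannot be extended from injective operators to compressive Gaussian ones at these widths.

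## V. Conclusions

For Gaussian measurements of a well-conditioned target with small enough tubal-rank, t-Schatten-$p$ minimization has exponentially many spurious local minima for every fixed $p<1$. At large oversampling they come exponentially close to the target, and the largest barrier has order $\rho^{-\gamma(p)}F^\star$. A recovery guarantee for an algorithm applied to (1), or to its wide surrogates, must therefore use more than convergence to a local minimizer. The exact number of local minima and the case of entrywise sampling remain open.

## Appendix

### A. A Perturbation Bound

For a matrix $\mathbf B$ with singular frames $\mathbf U,\mathbf V$, let

$$P^\perp\Delta=(\mathbf I-\mathbf U\mathbf U^H)\Delta(\mathbf I-\mathbf V\mathbf V^H),\qquad P\Delta=\Delta-P^\perp\Delta .$$

For a tensor $\mathcal B$ these projections act slice-wise. The range of $P$ then has real dimension at most $2n\operatorname{rank}(\mathcal B)$.

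*Lemma 2:* Let $\mathbf B$ have rank $d$ and nonzero singular values at least $\sigma$. For every $\Delta$ and $0<h\le1/4$,

$$\begin{aligned}F(\mathbf B+\Delta)\ge{}&F(\mathbf B)+(1-2h)F(P^\perp\Delta)-2\sigma^{p-1}\sqrt d\,\|P\Delta\|_F\\&-d^{1-p}\sigma^{-p}\|P\Delta\|_F^{2p}-2(h\sigma)^{p-2}\|\Delta\|_F^2 .\end{aligned}$$

*Proof:* In singular bases, write $\mathbf B=\operatorname{diag}(\Sigma,0)$ and split $\Delta$ into blocks $\Delta_{ab}$, $a,b\in\{1,2\}$. Obtain $\Delta'_{ab}$ from $\Delta_{ab}$ by deleting its singular values larger than $h\sigma$. Then $F(\Delta_{ab}-\Delta'_{ab})\le(h\sigma)^{p-2}\|\Delta_{ab}\|_F^2$. Put $\mathbf M=\mathbf B+\Delta'$. By subadditivity,

$$F(\mathbf B+\Delta)\ge F(\mathbf M)-(h\sigma)^{p-2}\|\Delta\|_F^2,\qquad F(\Delta'_{22})\ge F(P^\perp\Delta)-(h\sigma)^{p-2}\|\Delta\|_F^2 .$$

Let $\mathbf A=\Sigma+\Delta'_{11}$ and $\mathbf S=\Delta'_{22}-\Delta'_{21}\mathbf A^{-1}\Delta'_{12}$. Then

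$$\sigma_d(\mathbf A)\ge(1-h)\sigma>\frac{h\sigma}{1-h}\ge\|\mathbf S\|.$$

Block elimination gives $\operatorname{diag}(\mathbf A,\mathbf S)=\mathbf L_1\mathbf M\mathbf L_2$ with $\|\mathbf L_1\|,\|\mathbf L_2\|\le1/(1-h)$. Hence $\sigma_{d+i}(\mathbf M)\ge(1-h)^2\sigma_i(\mathbf S)$. Also $\sigma_i(\mathbf M)\ge\sigma_i(\mathbf A)$ for $i\le d$, because $\mathbf A$ is a submatrix of $\mathbf M$. Therefore

$$F(\mathbf M)\ge F(\mathbf A)+(1-2h)F(\mathbf S).$$

Mirsky's inequality for the nuclear norm gives

$$F(\mathbf A)\ge F(\mathbf B)-(3\sigma/4)^{p-1}\|\Delta'_{11}\|_*\ge F(\mathbf B)-2\sigma^{p-1}\sqrt d\,\|P\Delta\|_F .$$

Finally, $\Delta'_{21}\mathbf A^{-1}\Delta'_{12}$ has rank at most $d$ and nuclear norm at most $\|P\Delta\|_F^2/\sigma$. By (2),

$$F(\mathbf S)\ge F(\Delta'_{22})-d^{1-p}\sigma^{-p}\|P\Delta\|_F^{2p}.$$

Combining these bounds proves the lemma. ∎

### B. Exponentially Many Approximate Solutions

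*1) Parameters:* Assume the hypotheses of Theorem 1, and set

$$\tau=\min\{\sqrt{\delta/40},\,4^{-1/p}\},\qquad\varepsilon=\Gamma^{-C_0},\qquad\alpha=\frac{\delta}{40\ln(1/\varepsilon)},\qquad\Lambda=\frac{80}\alpha,$$

$$\kappa=\frac m{2n},\qquad K=\lfloor(1-\alpha)\kappa\rfloor,\qquad k=\lceil K/n_3\rceil\le\rho r+1,\qquad V=(2e/\alpha)^{kK}.$$

The constants $C_1,C_2,\dots$ below depend only on $p,\delta,\chi$, and not on $C_0$. We choose $C_0$ large in terms of them, and then $C$ large in terms of $C_0$. For such $C$ the hypotheses imply

$$\kappa\ge\frac1\alpha,\quad 2r+2k\le\frac{\alpha n}2,\quad\alpha\sqrt m\ge100,\quad 32V\le e^{\varepsilon^2m/8},\quad512V^2\le2^{\delta m/2}. \tag{9}$$

For the last two inequalities, use $\ln V\le m\,(k/2n)\ln(2e/\alpha)$ and $n\ge\Gamma^Cr$. In particular, $(1-2\alpha)\kappa\le K\le\kappa$.

Problem (1) is homogeneous, so we rescale the target to have $\|\mathcal X^\star\|_F=\sqrt K/\eta$. We use the normalized quantities

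$$|\mathcal X|_2=\frac{\|\mathcal X\|_F}{\sqrt K},\qquad|\mathcal X|_1=\frac{\|\mathcal X\|_*}K,\qquad f(\mathcal X)=\frac{F(\mathcal X)}K,\qquad|\Psi(\mathcal X)|=\frac{\|\Psi(\mathcal X)\|_2}{\sqrt K}.$$

*2) The anchor:* We define a tensor $\mathcal B$ and let $\mathcal N=P^\perp\mathcal X^\star$, with the projection taken at $\mathcal B$.

If $\eta\ge1/\tau$, let $\mathcal B=0$, so that $\mathcal N=\mathcal X^\star$. This covers case (i).

If $\eta<1/\tau$, we are in case (ii), so we may assume $\rho\ge\max\{2/\alpha,\,2\chi^2/\tau^2\}$. Let $\mathbf U\Sigma\mathbf V^H$ be the skinny SVD of a Fourier slice of $\mathcal X^\star$. Choose orthonormal frames $\mathbf U'\perp\mathbf U$ and $\mathbf V'\perp\mathbf V$ of the same size. The corresponding slice of $\mathcal B$ is

$$(\mathbf U\cos\phi+\mathbf U'\sin\phi)\,\Sigma\,(\mathbf V\cos\phi+\mathbf V'\sin\phi)^H,\qquad\sin\phi=\tau\eta/\sqrt2 .$$

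Then $\mathcal B$ has the singular values of $\mathcal X^\star$, and the nonzero ones are at least $\sqrt{K/R}/(\eta\chi)\ge1$. Moreover $\|\mathcal X^\star-\mathcal B\|_F=\sqrt2\sin\phi\,\|\mathcal X^\star\|_F$. The singular values of $\mathcal N$ are those of $\mathcal X^\star$ multiplied by $\sin^2\phi$.

In both cases, with $\mathcal D=\mathcal X^\star-\mathcal B$,

$$\operatorname{rank}(\mathcal B)\le\frac{\alpha\kappa}2,\qquad|\mathcal D|_2\le\tau,\qquad|\mathcal N|_2\ge\frac{\tau^2}{2\Gamma},\qquad\|\mathcal N\|\le\chi\sqrt\rho\,|\mathcal N|_2 . \tag{10}$$

*3) The candidates:* Choose integers $0\le k_j\le k$, equal on conjugate slices, with $\sum_jk_j=K$. The zero frequency can be used to fix the parity. In each slice, fix an $(n-2r)$-dimensional subspace orthogonal to the column spaces of $\mathcal X^\star$ and $\mathcal B$. Fix another one for the row spaces.

Let $\mathbb O$ be the set of tensors $\mathcal W$ with slices $\mathbf U_j\mathbf V_j^H$, where $\mathbf U_j,\mathbf V_j$ are orthonormal $k_j$-frames in these subspaces. Let $\mu$ be the law on $\mathbb O$ given by uniform frames, independent apart from conjugation. For $\mathcal W\in\mathbb O$ put

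$$\mathcal X_0=\mathcal B+\mathcal W,\qquad\mathcal Z=\mathcal X^\star-\mathcal X_0=\mathcal D-\mathcal W.$$

From now on $P$ and $P^\perp$ are taken at $\mathcal X_0$. By construction,

$$|\mathcal W|_2=f(\mathcal W)=1,\qquad\mathcal D\perp\mathcal W,\qquad1\le|\mathcal Z|_2\le\sqrt{1+\tau^2},\qquad P^\perp\mathcal Z=\mathcal N .$$

The tensor $\mathcal X_0$ has rank at most $2K$, and its nonzero singular values are at least $1$. The range of $P$ has dimension at most $(1-\alpha/2)m$.

*Lemma 3:* Let $\mathcal W,\mathcal W'$ be independent with law $\mu$, and let $q=\langle\mathcal W,\mathcal W'\rangle/K$. Then

$$\mathbb E\,(1-|q|)^{-(1-3\alpha)m/2}\le V.$$

*Proof:* Put $\mathbf C_j=\mathbf U_j^H\mathbf U_j'$ and $a^2=\sum_j\|\mathbf C_j\|_F^2/K$. Define $b$ in the same way from the right frames. Then $a,b\in[0,1]$ are i.i.d. and $|q|\le ab$. Hence $(1-|q|)^2\ge(1-a^2)(1-b^2)$. Since $(1-3\alpha)m/2\le(1-\alpha)nK$, it suffices to prove

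$$\mathbb E(1-a^2)^{-(1-\alpha)nK/2}\le\sqrt V .$$

By the AM–GM inequality, $(1-a^2)^K\ge\prod_j\det(\mathbf I-\mathbf C_j^H\mathbf C_j)$. Each determinant is the Gram determinant of $[\mathbf U_j,\mathbf U_j']$. It is therefore the product, over $i\le k_j$, of the squared distance from the $i$-th column of $\mathbf U'_j$ to the span of $\mathbf U_j$ and the preceding columns.

Given those vectors, this squared distance has law $\operatorname{Beta}(A_1,A_2)$, where

$$A_1=\beta(n-2r-i+1-k_j)/2,\qquad A_2=\beta k_j/2 .$$

Here $\beta=1$ for a real slice and $\beta=2$ for a conjugate pair. Counting each pair once, we need the moment of order $-s$ with $s=\beta(1-\alpha)n/2$. By (9), $A_1-s\ge\beta\alpha n/4\ge1$.

The digamma function $\psi$ is concave, and $\ln x-1\le\psi(x)\le\ln x$ for $x\ge1$. So the logarithm of this moment is

$$\int_0^{A_2}\big[\psi(A_1+x)-\psi(A_1-s+x)\big]dx\le A_2\ln\frac{eA_1}{A_1-s}\le A_2\ln\frac{2e}\alpha .$$

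The numbers $A_2$ sum to $\sum_jk_j^2/2\le kK/2$, which proves the claim. ∎

*Lemma 4:* With probability at least $1-e^{-\varepsilon^2m/8}$, there are at least $2^{(1/2-\delta)m}$ tensors $\mathcal W\in\mathbb O$, with pairwise $|\cdot|_2$-distances at least $\sqrt\delta/2$, each of which satisfies

$$|\Psi(\mathcal Z)|\le4\varepsilon, \tag{11}$$

$$|\Delta|_2\le\Lambda\big(|\Psi(\Delta)|+|P^\perp\Delta+t\mathcal N|_1\big)\qquad\text{for all }\Delta\perp\mathcal W,\ t\in\mathbb R. \tag{12}$$

*Proof:* Put $\mathbf y=\sqrt{m/K}\,\Psi(\mathcal D)$ and $\mathbf g_{\mathcal W}=\sqrt{m/K}\,\Psi(\mathcal W)$. The vectors $\mathbf g_{\mathcal W}$ are standard Gaussian with correlations $q$, and they are jointly independent of $\mathbf y$. Call $\mathcal W$ *good* if $\|\mathbf y\|^2\le2\tau^2m$, $|\Psi(\mathcal Z)|\le2\varepsilon$, and (12) holds with $\Lambda/2$ in place of $\Lambda$.

*Step 1: First moment.* Let $M_s(\cdot,\mathbf y)$ be the density of $\mathcal N(s\mathbf y,(1-s^2)\mathbf I)$ with respect to $\mathcal N(0,\mathbf I)$. This is the Mehler kernel. Put $\theta=\sqrt{1-\varepsilon^2}$ and $w(\mathcal W)=M_\theta(\mathbf g_{\mathcal W},\mathbf y)$.

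Fix $\mathcal W$ and reweight the law of $\Psi$ by $w(\mathcal W)$. The restriction of $\Psi$ to $\mathcal W^\perp$, which determines $\mathbf y$, keeps its Gaussian law. The remaining part becomes $\mathbf g_{\mathcal W}=\theta\mathbf y+\varepsilon\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard Gaussian vector. Except with probability $4/m$, we have $\|\mathbf y\|^2\le2\tau^2m$ and $\|\boldsymbol\xi\|^2\le2m$. In that case

$$|\Psi(\mathcal Z)|=\|(1-\theta)\mathbf y-\varepsilon\boldsymbol\xi\|/\sqrt m\le2\varepsilon .$$

For (12), let $S$ be the set of $\Delta\perp\mathcal W$ with $\|\Delta\|_F=1$ for which some $\mathcal Y=P^\perp\Delta+t\mathcal N$ has $\|\mathcal Y\|_*\le\alpha\sqrt K/40$. Let $\Pi$ project onto $\operatorname{range}(P)\oplus\mathbb R\mathcal N$. Then $\Delta=\Pi\Delta+(\mathrm{Id}-\Pi)\mathcal Y$. Jensen's inequality and (4) give $\mathbb E\|(\mathrm{Id}-\Pi)\mathcal G\|\le5\sqrt n$. Hence

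$$\mathbb E\sup_{\Delta\in S}\langle\mathcal G,\Delta\rangle\le\sqrt{(1-\alpha/2)m+1}+\frac{\alpha\sqrt{nK}}8\le(1-0.16\alpha)\sqrt m+1 .$$

Apply Property 2(1) with $s=\alpha\sqrt m/10$. By (9), except with probability $e^{-50}$, we have $\|\Psi(\Delta)\|_2\ge\alpha/40$ on $S$. This gives (12) with constant $40/\alpha=\Lambda/2$ on $S$. For unit $\Delta\notin S$ that inequality is immediate.

Thus $\mathbb E[w(\mathcal W)\mathbf 1_{\mathcal W\text{ good}}]\ge1/2$. The variable $Q_1=\int_{\text{good}}w\,d\mu$ therefore has $\mathbb EQ_1\ge1/2$.

*Step 2: Second moment.* Put $\tilde q=\theta^2q$. The semigroup property of the Mehler kernel gives

$$\mathbb E[w(\mathcal W)w(\mathcal W')\mid\mathbf y]=M_{\tilde q}(\mathbf y,\mathbf y)=(1-\tilde q^2)^{-m/2}\exp\Big(\frac{\tilde q\,\|\mathbf y\|^2}{1+\tilde q}\Big).$$

We bound $(1-\tilde q^2)^{-1}$ in two ways:

$$\frac1{1-\tilde q^2}\le\frac{2^{-|q|}}{1-|q|},\qquad\frac1{1-\tilde q^2}\le\frac1{1-\theta^2|q|}\le\varepsilon^{-2|q|}.$$

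The first uses $1+x\ge2^x$ on $[0,1]$. The second uses the convexity of $x\mapsto-\ln(1-\theta^2x)$. Apply the first with exponent $(1-3\alpha)m/2$ and the second with exponent $3\alpha m/2$. Our parameters satisfy

$$\tfrac12(1-3\alpha)\ln2-3\alpha\ln(1/\varepsilon)-2\tau^2\ge(\tfrac12-\tfrac\delta4)\ln2 .$$

Hence, on the event $\|\mathbf y\|^2\le2\tau^2m$,

$$\mathbb E[w(\mathcal W)w(\mathcal W')\mid\mathbf y]\le(1-|q|)^{-(1-3\alpha)m/2}\,2^{-(1/2-\delta/4)m|q|}. \tag{13}$$

Let $Q_2$ be the integral of $w(\mathcal W)w(\mathcal W')$ over the good pairs with $q\ge1-\delta/2$. Lemma 3 and (13) give

$$\mathbb EQ_1^2\le V,\qquad\mathbb EQ_2\le V\,2^{-(1-\delta)m/2}.$$

By the Paley–Zygmund inequality, $\mathbb P(Q_1\ge1/4)\ge1/(16V)$. Together with Markov's inequality, this shows that with probability at least $1/(32V)$,

$$Q_1\ge\tfrac14\qquad\text{and}\qquad Q_2\le32V^2\,2^{-(1-\delta)m/2}.$$

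On this event, take a maximal $(\sqrt\delta/2)$-separated family of good tensors, and let $L$ be its size. It splits the good set into $L$ cells of diameter at most $\sqrt\delta$. Two tensors in one cell have $q\ge1-\delta/2$. The Cauchy–Schwarz inequality gives $Q_1^2\le LQ_2$. By (9),

$$L\ge\frac{2^{(1-\delta)m/2}}{512V^2}\ge2^{(1/2-\delta)m}.$$

*Step 3: Concentration.* By (9), the operators that admit such a family have probability at least $e^{-\varepsilon^2m/8}$. Apply Property 2(3) with $s=\varepsilon\sqrt m$. With probability at least $1-e^{-\varepsilon^2m/8}$, the operator $\Psi$ is within $\varepsilon$ of one of them in operator norm. Take the family of that operator. Since $|\mathcal Z|_2\le2$, it satisfies (11) for $\Psi$. Since $\varepsilon\Lambda\le1$ for large $C_0$, it also satisfies (12). ∎

*4) Removing the residual:* Put $K'=\lceil8\kappa\rceil\le10K$. Choose integers $k'_j\le\lceil K'/n_3\rceil\le n$, equal on conjugate slices, with sum $K'$. The tensors whose $j$-th Fourier slice is supported on its first $k'_j$ columns form a subspace of dimension $nK'\ge4m$.

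By Property 2(2), with probability at least $1-e^{-m/8}$ the restriction of $\Psi$ to this subspace has $\sigma_m\ge1/2$. For each $\mathcal W$ in Lemma 4, the subspace then contains an $\mathcal E$ with $\Psi(\mathcal E)=\Psi(\mathcal Z)$ and $|\mathcal E|_2\le8\varepsilon$. The tensor $\mathcal X^\circ=\mathcal X_0+\mathcal E$ is feasible. By (2) and subadditivity,

$$|\mathcal X^\circ-\mathcal X_0|_2\le8\varepsilon,\qquad f(\mathcal X^\circ)\le f(\mathcal X_0)+80\varepsilon^p. \tag{14}$$

Its tubal-rank is at most $r+k+\lceil K'/n_3\rceil\le5m/(nn_3)+r+3$.

### C. Proof of Theorem 1

*Lemma 5:* If $A\ge1$ and $|\mathcal Y|_2\le\zeta\le A(\varepsilon+|\mathcal Y|_1)$, then $f(\mathcal Y)\ge(2A)^{p-2}\zeta^p-\varepsilon^p$.

*Proof:* If $\zeta\le2A\varepsilon$, the right-hand side is not positive. Otherwise $|\mathcal Y|_1\ge\zeta/(2A)$, and (2) gives $f(\mathcal Y)\ge|\mathcal Y|_1^{2-p}|\mathcal Y|_2^{2p-2}\ge(2A)^{p-2}\zeta^p$. ∎

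Work on the two events of Appendix B, and fix one $\mathcal W$ from Lemma 4. Since $\langle\mathcal Z,\mathcal W\rangle=-K$, every tensor has a unique representation

$$\mathcal X=\mathcal X_0+t\mathcal Z+\Delta,\qquad\Delta\perp\mathcal W. \tag{15}$$

Put $\zeta=|\mathcal X-\mathcal X_0|_2$, $u=|\Delta|_2$ and $\mathcal Y=P^\perp(\mathcal X-\mathcal X_0)=t\mathcal N+P^\perp\Delta$. Then $|t|\le\zeta\le2|t|+u$. For $\zeta\le1$, Lemma 2 with $\sigma=1$ and $h=1/4$ gives

$$f(\mathcal X)\ge f(\mathcal X_0)+\tfrac12f(\mathcal Y)-C_1(\zeta+\zeta^{2p}). \tag{16}$$

Suppose in addition that $\mathcal X$ is feasible. Then $\Psi(\Delta)=(1-t)\Psi(\mathcal Z)$, so $|\Psi(\Delta)|\le8\varepsilon$. By (12), $u\le\Lambda(8\varepsilon+|\mathcal Y|_1)$. Taking the inner product of $t\mathcal N=\mathcal Y-P^\perp\Delta$ with $\mathcal N$ gives

$$|t|\,|\mathcal N|_2^2\le\|\mathcal N\|\,|\mathcal Y|_1+u\,|\mathcal N|_2 .$$

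With (10), these bounds yield

$$\zeta\le A(\varepsilon+|\mathcal Y|_1),\qquad A=\frac{50\chi\Gamma^2\Lambda}{\tau^2}\le C_2C_0\Gamma^3 .$$

Since $|\mathcal Y|_2\le\zeta$, Lemma 5 applies to $\mathcal Y$.

Both $1$ and $2p$ exceed $p$. We can therefore choose $\zeta_0=A^{-C_3}\le\delta/10$ such that

$$C_1(\zeta_0+\zeta_0^{2p})\le\omega:=\tfrac14(2A)^{p-2}\zeta_0^p .$$

Now choose $C_0$ so that $8\varepsilon<\zeta_0$ and $81\varepsilon^p<\omega$. This can be done uniformly in $\Gamma\ge2$, because $\varepsilon=\Gamma^{-C_0}$ while $A\le C_2C_0\Gamma^3$. By (14), (16) and Lemma 5,

$$f(\mathcal X)\ge f(\mathcal X_0)+\omega-\varepsilon^p>f(\mathcal X^\circ)\qquad\text{for all feasible $\mathcal X$ with }\zeta=\zeta_0 . \tag{17}$$

Let $\mathbb B$ be the closed ball $\zeta\le\zeta_0$. Its feasible part is compact and contains $\mathcal X^\circ$. By (17), a minimizer $\widehat{\mathcal X}$ of $F$ on this part lies in the interior of $\mathbb B$. Hence it is a local minimizer of (1).

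By (16), $f\ge f(\mathcal X_0)-1/4$ throughout $\mathbb B$. If $\mathcal B\ne0$, then $f(\mathcal X_0)=f(\mathcal X^\star)+1$. If $\mathcal B=0$, then $f(\mathcal X_0)=1$, while (2) gives $f(\mathcal X^\star)\le(R/K)^{1-p/2}\eta^{-p}\le2\tau^p\le1/2$. In both cases

$$F>F^\star\quad\text{throughout }\mathbb B, \tag{18}$$

so $\widehat{\mathcal X}$ is spurious.

Every $\mathcal X\in\mathbb B$ satisfies $1-\zeta_0\le|\mathcal X-\mathcal X^\star|_2\le\sqrt{1+\tau^2}+\zeta_0$. As $|\mathcal X^\star|_2=1/\eta$, this gives the stated distance to the target. Balls belonging to different $\mathcal W$ are at distance at least $\sqrt\delta/2-\delta/5\ge\sqrt\delta/4$. The failure probability is at most $e^{-\varepsilon^2m/8}+e^{-m/8}$. ∎

### D. Proof of Theorem 2

We use $(1-t)^p\le1-pt$ on $[0,1]$ and the identity

$$\max_{t\ge0}\,(at^p-pbt)=(1-p)\,a\,(a/b)^{p/(1-p)},\qquad a,b>0. \tag{19}$$

*1) Part (a):* The segment $(1-t)\mathcal X+t\mathcal X^\star$ is feasible. By subadditivity, $F\le F(\mathcal X)-ptF(\mathcal X)+t^pF^\star$ along it. Now (19) gives (5).

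*2) Uniqueness and the upper bound in (6):* By (4), the set of $\mathcal H$ with $\|\mathcal H\|_F=1$ and $\|\mathcal H\|_*\le\sqrt\kappa/10$ has Gaussian width at most $0.36\sqrt m$. By Property 2(1), it misses $\ker\Psi$ with probability at least $1-e^{-m/8}$. Then (2) gives

$$F(\mathcal H)\ge\tfrac1{100}\,\rho^{1-p/2}R^{1-p/2}\|\mathcal H\|_F^p\qquad\text{for all }\mathcal H\in\ker\Psi. \tag{20}$$

For large $\rho$, (3) and (20) show that $\mathcal X^\star$ is the unique global minimizer.

Let $\mathcal X=\mathcal X^\star+\mathcal H$ be feasible with $\mathcal H\ne0$, and put $z=R^{1-p/2}\|\mathcal H\|_F^p$. Let $\mathbf X_R$ be a rank-$R$ truncated SVD of the matrix $\overline{\mathbf X}$. Put $\mathbf T=\overline{\mathbf X}-\mathbf X_R$ and $\mathbf E=\overline{\mathbf X^\star}-\mathbf X_R$.

Then $\|\mathbf T\|_F\le\|\mathcal H\|_F$, so $\|\mathbf E\|_F\le2\|\mathcal H\|_F$. Since $\operatorname{rank}(\mathbf E)\le2R$, we get $F(\mathbf E)\le4z$. By (20), for large $\rho$,

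$$F(\mathbf T)\ge F(\mathcal H)-F(\mathbf E)\ge\rho^{1-p/2}z/200 .$$

In the Fourier domain, the segment from $\mathcal X$ to $\mathcal X^\star$ is $\mathbf X_R+(1-t)\mathbf T+t\mathbf E$. Along it, $F\le F(\mathcal X)-ptF(\mathbf T)+t^pF(\mathbf E)$. By (19),

$$\operatorname{depth}(\mathcal X)\le C\rho^{-\gamma(p)}z .$$

If $\|\mathcal H\|_F\le\|\mathcal X^\star\|_F$, then $z\le\chi^pF^\star$ and the upper bound follows. Otherwise $z\ge F^\star$. Then $F(\mathcal X)\ge F(\mathbf T)\ge\rho^{1-p/2}F^\star/200$, and the upper bound follows from (5).

*3) The lower bound:* Apply Appendix B with $\eta=1/\tau$. For large $\rho$ we have $\Gamma\le\rho^2$, and hypothesis (ii) of Theorem 1 holds. Here $\mathcal B=0$, $\mathcal X_0=\mathcal W$ and $\Lambda=O(\ln\rho)$. Put

$$\nu=f(\mathcal X^\star),\qquad t_0=\nu^{1/(1-p)}.$$

By Assumption 1, $\nu$ is within constant factors of $\rho^{p/2-1}$. So $t_0$ is of the order of a fixed negative power of $\rho$.

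Fix $\mathcal W$ from Lemma 4. Let $\mathcal X$ be feasible, with coordinates (15) satisfying $|t|\le t_0\le1/2$ and $u\le1$. Then $\mathcal X=(1-t)\mathcal W+(t\mathcal X^\star+\Delta)$. Apply Lemma 2 at $(1-t)\mathcal W$, with $\sigma=1/2$ and $h=\delta(1-p)/8$. Since $P\mathcal X^\star=0$, we get

$$f(\mathcal X)\ge(1-t)^p+(1-2h)f(t\mathcal X^\star+P^\perp\Delta)-C_4(u+u^{2p}+t^2). \tag{21}$$

As before, $|\Psi(\Delta)|\le8\varepsilon$. Using (12) with its free scalar set to zero gives $u\le8\Lambda(\varepsilon+|P^\perp\Delta|_1)$. By Lemma 5,

$$f(P^\perp\Delta)\ge au^p-\varepsilon^p,\qquad a=(16\Lambda)^{p-2}.$$

For large $\rho$ we have $2(R/K)^{1-p/2}\le a/2$. Hence (3) gives

$$f(t\mathcal X^\star+P^\perp\Delta)\ge\nu|t|^p+\tfrac a2u^p-\varepsilon^p .$$

Choose $u_0=\Lambda^{-C_5}\le\delta/20$ so that $C_4(u+u^{2p})\le\frac a8u^p$ for all $u\le u_0$. For $|t|\le t_0$ we have $\nu|t|^p\ge|t|$ and $(1-t)^p\ge1-p|t|-t^2$. For large $\rho$ we also have $(C_4+1)t_0\le2h$. So (21) becomes

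$$f(\mathcal X)\ge1+(1-\tfrac\delta2)(1-p)|t|+\tfrac a8u^p-\varepsilon^p \tag{22}$$

on the feasible part of the compact region $\Omega=\{|t|\le t_0,\ u\le u_0\}$.

The number $au_0^p/8$ is at least a fixed negative power of $\ln\rho$, so it exceeds $t_0$ for large $\rho$. Therefore every feasible point on the boundary of $\Omega$ has

$$f\ge1+(1-\tfrac\delta2)(1-p)t_0-\varepsilon^p .$$

By enlarging $C_0$, we can make $\varepsilon^p/t_0$ smaller than any given constant. Then (14) puts $\mathcal X^\circ$ in the interior of $\Omega$, with a value below this boundary level. Hence a minimizer $\widehat{\mathcal X}$ of $F$ on the feasible part of $\Omega$ is a local minimizer of (1). By (14) and (22), $|f(\widehat{\mathcal X})-1|\le80\varepsilon^p$, so it is spurious.

The target has $t=1$, so every feasible path from $\widehat{\mathcal X}$ to $\mathcal X^\star$ meets the boundary of $\Omega$. Thus

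$$\operatorname{depth}(\widehat{\mathcal X})\ge K\big[(1-\tfrac\delta2)(1-p)t_0-81\varepsilon^p\big].$$

The right-hand side of (5) at $\widehat{\mathcal X}$ equals $K(1-p)t_0\,f(\widehat{\mathcal X})^{-p/(1-p)}$. When $\varepsilon^p/t_0$ is small enough, the ratio of these two quantities is at least $1-\delta$. Moreover,

$$Kt_0=F^\star\nu^{p/(1-p)}\ge c\rho^{-\gamma(p)}F^\star .$$

Finally, $\Omega$ lies within distance $2t_0+u_0\le\delta/10$ of $\mathcal W$. So different $\mathcal W$ give different minimizers. ∎

### E. Proof of Theorem 3

Fix one of the balls $\mathbb B$ of Appendix C. Let $\mathbb B_d$ be its compact subset of tensors with tubal-rank at most $d$. It contains $\mathcal X^\circ$.

For (7), minimize $F$ over the feasible part of $\mathbb B_d$. By (17), a minimizer $\widehat{\mathcal X}$ lies in the interior of $\mathbb B$. Take an optimal factorization of $\widehat{\mathcal X}$ from Lemma 1. Any nearby feasible tuple of factors has its product $\mathcal X$ in $\mathbb B_d$. Its objective is at least

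$$\frac{F(\mathcal X)}{pn_3}\ge\frac{F(\widehat{\mathcal X})}{pn_3}.$$

So the factorization is a local minimizer of (7).

For (8), minimize

$$\Phi_\lambda(\mathcal X)=\frac{F(\mathcal X)}{pn_3}+\lambda\|\Psi(\mathcal X-\mathcal X^\star)\|_2^2$$

over $\mathbb B_d$. The boundary points of $\mathbb B$ with $F\le F(\mathcal X^\circ)$ form a compact set. By (17) it contains no feasible point, so the residual is bounded away from zero on it. For all large $\lambda$, we thus have $\Phi_\lambda>\Phi_\lambda(\mathcal X^\circ)$ on the whole boundary of $\mathbb B$. The minimizer is therefore interior, and the preceding argument gives a local minimizer of (8). There are finitely many balls, so one threshold for $\lambda$ serves all of them.

In both problems, (18) shows that the value at this local minimizer exceeds $F^\star/(pn_3)$. An optimal factorization of $\mathcal X^\star$ attains $F^\star/(pn_3)$, so none of these local minimizers is global. ∎
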